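\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\C}{\mathsf C}
\newcommand{\KL}{\mathsf D}
\newcommand{\En}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Capacity Pre-Log of Bandlimited Channels with Wiener Phase Noise and Wiener Clock Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bandlimited signal with an average power constraint is observed in white Gaussian noise, while the carrier phase and the time axis drift as Wiener processes with a nonsingular joint covariance. The capacity pre-log of this waveform channel at high signal-to-noise ratio (SNR) is shown to be $5/6$. If the receiver takes $\SNR^\alpha$ instantaneous samples per Nyquist interval, then the pre-log is $\min\{4\alpha,(3+\alpha)/4,5/6\}$ for every $\alpha\ge0$. These values are achieved by modulating the maxima and minima of the envelope. The upper bound covers all bandlimited inputs.
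\end{abstract}

\section{Introduction}

A communication link relies on oscillators for two tasks: generating the carrier and driving the clocks of the data converters. The theory of free-running oscillators~\cite{Demir} describes their noise as a Wiener shift of the time axis. In a carrier this shift appears as phase noise. In a clock it warps the received waveform.

Phase noise with a perfect clock has been studied in detail. The discrete-time model with one sample per symbol has pre-log\footnote{The limit of capacity divided by $\log(\SNR)$.} $1/2$~\cite{Lapidoth}. Ghozlan and Kramer~\cite{GK} showed that rectangular pulses and $\sqrt{\SNR}$ samples per symbol give $3/4$. For $\SNR^\alpha$ samples per symbol, Barletta and Kramer proved the upper bound $(1+\alpha)/2$~\cite{BKupper}, and a lower bound that accounts for filtering~\cite{BKlower}. Barletta and Rini~\cite{BR} found that the pre-log of the model of~\cite{BKupper} is $\min\{(1+\alpha)/2,3/4\}$ for $0\le\alpha\le1$. All these receivers know their sampling instants exactly, even as the time resolution $\SNR^{-\alpha}$ tends to zero.

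Timing errors have a separate literature. It includes coding theorems and capacity bounds for insertions and deletions~\cite{Dobrushin,ISW}, bounds on information rates with random-walk timing errors~\cite{Zeng}, and estimation from jittered samples~\cite{WG}. We know of no result that gives the capacity pre-log with a free-running clock.

This paper adds Wiener clock noise to the model of~\cite{BKupper} and determines the pre-log for bandlimited inputs, both for every oversampling exponent and for the full waveform. The two Wiener processes together disturb both real dimensions of the signal. However, neither disturbs the envelope to first order at its maxima and minima, and a bandlimited signal can have two such points per Nyquist interval. We show that their heights can be chosen freely and measured to within about $\SNR^{-5/12}$, and that no signaling method has a larger pre-log.

Three known ideas lie behind the achievability proof. The intensity of a bandlimited signal carries all its degrees of freedom~\cite{MS}. Suitable entire functions are parametrized by their critical values~\cite{EY}. Sums over samples of a diffusion near a level approximate its local time~\cite{Jacod}. The forms needed here are proved below. The upper bound counts waveforms up to small warpings of time and phase.

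Sec.~\ref{Sec:system} gives the model and the main result. The upper and lower bounds are proved in Sec.~\ref{Sec:upper} and Sec.~\ref{Sec:lower}. Sec.~\ref{Sec:discussion} discusses the result and Sec.~\ref{Sec:conclusion} concludes. The Appendix contains the counting argument.

\emph{Notation:} We write $P=\SNR$ and $j=\sqrt{-1}$, and $x^\star$ is the conjugate of $x$. Expectation, entropy, mutual information and divergence are $\Exp$, $H$, $I$ and $\KL$. Logarithms are natural. Positive constants $c$ and $C$ may change from line to line, and $o(1)$ refers to $P\to\infty$.

\section{System model}\label{Sec:system}

\subsection{Waveform Channel}

The input $X(\cdot)$ has spectrum in $[-1/2,1/2]$, so it has one complex dimension per unit time. For a transmission of duration $M$ it satisfies
\begin{equation}\label{eq:power}
 \int_{-\infty}^{\infty}|X(s)|^2\diff s\le MP .
\end{equation}
The output is
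\begin{equation}\label{eq:wave}
 Y(t)=X(S(t))\,e^{j\Theta(t)}+W(t),\qquad 0\le t\le M,
\end{equation}
where $S(t)=t+\tau(t)$, and $W$ is circularly symmetric white Gaussian noise of unit spectral density. The pair $(\tau(t),\Theta(t)-\Theta(0))$ is a Wiener process in the plane that starts at zero and has covariance $t\Sigma$. The matrix $\Sigma$ is fixed and \emph{positive definite}; independent clock and carrier noise is the diagonal case. The law of $\Theta(0)$ is arbitrary. The input, $\Theta(0)$, the Wiener process and $W$ are independent.

\subsection{Receivers with Finite Time Resolution}

Let $L=1/\Delta=\lceil P^\alpha\rceil$ be the oversampling factor. The sampled model is
\begin{equation}\label{eq:sampled}
 Y_n=\sqrt\Delta\,X(S(n\Delta))\,e^{j\Theta(n\Delta)}+W_n
\end{equation}
for $n=1,\ldots,ML$, where the $W_n$ are independent and identically distributed (iid) standard complex Gaussian variables. As in~\cite{BKupper}, this model neglects variations within a sampling interval. Model~\eqref{eq:wave} makes no such simplification.

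\subsection{Capacity}

The capacity $\C(P)$ is the supremum of the rates, in nats per unit time, that are achievable with vanishing error probability as $M\to\infty$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be positive definite. For every $\alpha\ge0$, the sampled model~\eqref{eq:sampled} has
\begin{equation}\label{eq:main}
 \lim_{P\to\infty}\frac{\C(P)}{\log P}=\Lambda(\alpha):=\min\left\{4\alpha,\ \frac{3+\alpha}{4},\ \frac56\right\}.
\end{equation}
For the waveform channel~\eqref{eq:wave} the limit is $5/6$.
\end{theorem}

The break points are $\alpha=1/5$ and $\alpha=1/3$. We include the waveform channel in the case $\alpha>1/3$. The upper bound is proved for $\limsup_M M^{-1}\sup I(X;Y)$, with~\eqref{eq:power} required only in expectation. By Fano's inequality, the theorem therefore also holds when capacity is defined through mutual information.

\section{Upper bound on capacity}\label{Sec:upper}

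Fix a small $\varepsilon>0$ and let $K=\lceil P^\varepsilon\rceil$. In this section and in the Appendix, $a\lesssim b$ and $a=\tO(b)$ mean that $|a|\le K^cb$ for all large $P$. Exponents of $K$ are absolute constants and do not depend on $\varepsilon$. In particular, $\log P\lesssim1$. We take $\varepsilon$ so small that each of the finitely many powers of $K$ hidden in this notation is below $P^{1/100}$.

\subsection{Reduction to Trigonometric Polynomials}

Set $T=(1+4\varepsilon)K$, $\nu=2\pi/T$ and $m=2\lceil(1/2+\varepsilon)T\rceil$. Let ${\cal T}$ be the set of functions
\begin{equation}
 x(s)=\sum_{|k|\le m/2}a_ke^{j\nu ks},\qquad a_k\in P^{-10}(\mathbb Z+j\mathbb Z),
\end{equation}
that have $a_{\pm m/2}\ne0$, no real zeros, and $(|x|^2)'(0)\ne0$. Let ${\cal T}_0$ be the subset with all $|a_k|\le K^2$. By Bernstein's inequality, $x\in{\cal T}_0$ and its first three derivatives are $\tO(1)$. Let $Q_x$ be the law of the output on $(0,K]$ when the input is $\sqrt P\,x$ and $\Theta(0)=0$.

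\begin{lemma}\label{lem:reduce}
Suppose ${\cal T}_0$ can be partitioned into $N$ classes such that, uniformly for $x,\tx$ in the same class, $Q_x$ and $Q_{\tx}$ are at total variation distance $o(1)$. Then
\begin{equation}
 \C(P)\le K^{-1}\log N+o(\log P).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $K$ divides $M$. Let ${\bf Y}_k$ be the output on $(kK,(k+1)K]$, and set
\[
 X_k(s)=X(S(kK)+s)\,e^{j\Theta(kK)} .
\]
This is again a bandlimited function, and
\begin{equation}\label{eq:blocks}
 I(X;Y)\stackrel{(a)}{\le}\sum_kI(X,{\bf Y}_0^{k-1};{\bf Y}_k)\stackrel{(b)}{\le}\sum_kI(X_k;{\bf Y}_k).
\end{equation}
Step $(a)$ follows from the chain rule. Step $(b)$ holds because ${\bf Y}_k$ is obtained by sending $X_k$ through an independent copy of the channel started at $S=\Theta=0$.

Let $w(u)=\sinc^2(u)+\sinc^2(u-1/2)$. This function has spectrum in $[-1,1]$ and lies between two positive multiples of $(1+|u|)^{-2}$. Define
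\[
 \En_k=\frac1P\int|X_k(s)|^2w^2(s/K)\diff s .
\]
The random walk $S(kK)/K$ has Gaussian steps of mean one and bounded variance, so its expected number of visits to a unit interval is bounded. Hence $\sum_k\Exp\En_k\le CM$.

Consider one block and drop the index $k$. The function $f(s)=X(s)w(s/K)/\sqrt P$ has energy $\En$ and spectrum within $1/2+1/K$ of the origin. Thus $|X(s)|\le C\sqrt{P\En}\,(1+|s|/K)^2$. Let $\chi$ be smooth, equal to one on $[-\varepsilon,1+\varepsilon]$, and supported in $(-2\varepsilon,1+2\varepsilon)$. Periodize
\[
 \chi(s/K)X(s)/\sqrt P=f(s)\,(\chi/w)(s/K)
\]
with period $T$. Its Fourier coefficients are at most $C\sqrt\En$. Since the spectrum of $\chi/w$ decays faster than any power, the coefficients with index beyond $m/2$ have absolute sum at most $P^{-10}\sqrt\En$.

Discard these coefficients and round the others to the lattice. The conditions defining ${\cal T}$ hold wherever a certain nonzero polynomial of degree $2m+4$ in the $\re a_k,\im a_k$ does not vanish. That polynomial is the product of $a_{m/2}a_{-m/2}(|x|^2)'(0)$ and the resultant of $x(s)$ and $x(s^\star)^\star$. It cannot vanish on a grid with $2m+5$ values per coordinate. We therefore obtain $x\in{\cal T}$, a function of $X$, with $|a_k|\le C(1+\sqrt\En)$ and
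\[
 |X(s)/\sqrt P-x(s)|\le P^{-8}(1+\sqrt\En)
\]
on $[-\varepsilon K,(1+\varepsilon)K]$. The path $S$ leaves this interval during the block with probability at most $e^{-c\varepsilon^2K}$, and it has Gaussian tails. Conditioning on $(S,\Theta)$ shows that the divergence of the true output law from $Q_x$ is at most $P^{-10}(1+\En)$.

If $\En\le K^2$, then $x\in{\cal T}_0$, and we let $U$ be its class. Otherwise let $U$ be $x$ together with a flag, and let $p$ be the probability of this case. We have
\begin{equation}\label{eq:three}
 I(X;{\bf Y})\le H(U)+I(x;{\bf Y}|U)+P^{-10}(1+\Exp\En).
\end{equation}
If all output laws of a discrete input $x$ are within total variation distance $t$ of each other, then the mutual information is at most $\log2+2tH(x)$. Indeed, the density of the law given $x$ with respect to the output law is at most $1/\Pr(x)$, and it exceeds $2$ with probability at most $2t$. As $\log|{\cal T}_0|\le CK\log P$, the middle term of~\eqref{eq:three} is $o(K\log P)$. Finally,
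\[
 H(U)\le\log(2N)+CKp\log(P+\Exp\En/p).
\]
The last term is concave and increasing in $(p,\Exp\En)$. Averaged over the blocks, $\Exp\En\le CK$ and $p\le C/K$, so this term contributes at most $C\log P$ per block. Inserting~\eqref{eq:three} into~\eqref{eq:blocks} completes the proof.
\end{IEEEproof}

\subsection{Waveforms That Differ by a Warping}

The following lemma is the main step of the upper bound. It is proved in the Appendix.

\begin{lemma}\label{lem:count}
There is an absolute constant $c_1$ with the following property. Let $d\le1/20$ and $1/P\le\eta\le K^{-c_1}d$. Then ${\cal T}_0$ can be partitioned into
\begin{equation}\label{eq:N}
 N\le\left(\frac{K^c}{\eta d}\right)^{2m}
\end{equation}
classes as follows. For any $x,\tx$ in the same class there are a set ${\cal Z}$ of at most $3m+1$ points modulo $T$, and a continuous, piecewise smooth, $T$-periodic function $z=(v,\psi)$ with $z(0)=0$, such that
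\begin{equation}\label{eq:z}
 |z|\lesssim\eta,\qquad|z'|\lesssim\frac\eta\varrho,\qquad|\tx'v'+j\tx\psi'|\lesssim\eta,
\end{equation}
where $\varrho(s)=d+\dist(s,{\cal Z})$. Moreover, the residual
\begin{equation}
 b(s)=x(s)-\tx(s+v(s))\,e^{j\psi(s)}
\end{equation}
satisfies $|b|\lesssim\eta d$, and it vanishes if $\dist(s,{\cal Z})\ge d$.
\end{lemma}

We apply the lemma with the following parameters, where $c_2\ge c_1$ is a sufficiently large absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
 range & $d$ & $\eta$\\ \hline
 $0\le\alpha\le1/5$ & $K^{-c_2}/L$ & $K^{-c_2}d$\\
 $1/5<\alpha\le1/3$ & $(L/P)^{1/4}$ & $K^{-c_2}\sqrt{d/L}$\\
 $\alpha>1/3$ & $P^{-1/6}$ & $K^{-c_2}P^{-1/4}$
\end{tabular}
\end{center}
In each case $\eta\le K^{-c_2}d$ and $1/(\eta d)\le CK^{3c_2}P^{\Lambda(\alpha)/2}$.

We now verify the hypothesis of Lemma~\ref{lem:reduce}. Write $\Xi=(S,\Theta)$. We construct a shifted path $\Xi+Z$ whose law is within $o(1)$ of the law of $\Xi$ in total variation. We also show that the noiseless outputs for $x$ driven by $\Xi$, and for $\tx$ driven by $\Xi+Z$, differ by an energy that tends to zero in probability. These two facts imply that $Q_x$ and $Q_{\tx}$ are at distance $o(1)$.

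For $T$-periodic $f\ge0$, the wrapped Gaussian density gives
\begin{equation}\label{eq:occ}
 \Exp f(S(t))\lesssim t^{-1/2}\int_0^Tf(s)\diff s,\qquad0<t\le K+1 .
\end{equation}
We shall use $\int_0^T\varrho^{-1}\lesssim1$ and $\int_0^T\varrho^{-2}\lesssim1/d$. Since $b$ is supported on a set of measure $\tO(d)$, the energy of $\sqrt P\,b(S(t))$ has expectation $\tO(P\eta^2d^3)$ in both models.

\subsection{Slow Sampling: $\alpha\le1/3$}

Let $S_n=S(n\Delta)$ and $Z_n=z(S_n)$. The noiseless outputs then differ only by the residual $b$. For $\alpha\le1/5$, the probability that $b(S_n)\ne0$ for some $n$ is $\tO(Ld)=o(1)$ by~\eqref{eq:occ}. For $1/5<\alpha\le1/3$, we have $P\eta^2d^3=K^{-2c_2}$.

The map $(\Xi_n)\mapsto(\Xi_n+Z_n)$ is a bijection with Jacobian $\prod_n(1+v'(S_n))$. The divergence of the shifted law from the original one is
\begin{align}
 \KL&\stackrel{(a)}{=}\sum_n\Exp\Big[\frac{\|Z_n-Z_{n-1}\|^2_{\Sigma^{-1}}}{2\Delta}\nonumber\\
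 &\qquad\qquad+v'(S_n)-\log(1+v'(S_n))\Big]\nonumber\\
 &\stackrel{(b)}{\lesssim}\sup|z'|^2+L\int_0^T|z'|^2\lesssim\frac{\eta^2}{d^2}+\frac{L\eta^2}{d}.\label{eq:slow}
\end{align}
In step $(a)$, Gaussian integration by parts turns the cross term into $\Exp v'(S_n)$. Step $(b)$ uses~\eqref{eq:occ} and
\[
 \int_0^T|z(s+u)-z(s)|^2\diff s\le u^2\int_0^T|z'|^2 ,
\]
with the supremum covering the term $n=1$. In both ranges of $\alpha$, the right-hand side of~\eqref{eq:slow} is at most $2K^{-2c_2}$. Pinsker's inequality finishes this case.

\subsection{Fast Sampling and the Waveform Channel}

Here the shift $z(S(t))$ is too rough, and we smooth it. Choose $\theta\in[d^2,2d^2]$, a multiple of $\Delta$ in the sampled model. Let $t_k=k\theta-\Delta/2$, with $\Delta=0$ for the waveform channel, and put $S(t)=0$ for $t<0$.

On $[t_k,t_{k+1}]$, let $Z^{\rm c}$ go linearly from $z(S(t_{k-1}))$ to $z(S(t_k))$. Let $s=S(t_k)$. Let $\sigma_1,\sigma_2$ be the singular values, and $u_1,u_2$ the right singular vectors, of the real-linear map
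\[
 {\cal H}_s:(y_1,y_2)\mapsto\tx'(s)y_1+j\tx(s)y_2 .
\]
For $i=1,2$ define
\begin{gather*}
 g_i=\sqrt P(\sigma_i+\varrho(s)),\qquad\eta_i=\eta/(\sigma_i+\varrho(s)),\\
 E_i(t)=\langle z(S(t))-Z^{\rm c}(t),u_i\rangle,\\
 F_i(t)=\min\{1,g_i(t-t_k),g_i(t_{k+1}-t)\}\,g_i\!\int_{t-1/g_i}^t\!\!E_i .
\end{gather*}
Note that $1/P\le1/g_i\le\theta$. The shift $Z=Z^{\rm c}+F_1u_1+F_2u_2$ is adapted and absolutely continuous, and $Z(0)=0$.

With probability $1-o(1)$, we have $|S(t)-S(t')|\lesssim\sqrt u$ whenever $|t-t'|\le u$ and $1/P\le u\le1$. We work on this event. During $[t_{k-2},t_{k+1}]$ the path stays within $\tO(d)$ of $s$. At such points $s'$ we have $\varrho(s)\lesssim\varrho(s')$ and ${\cal H}_{s'}={\cal H}_s+\tO(d)$. Hence~\eqref{eq:z} gives $|\langle z'(s'),u_i\rangle|\lesssim\eta_i$. It follows that $|E_i|\lesssim\eta_i\sqrt\theta$, and that $E_i$ changes by $\tO(\eta_i/\sqrt{g_i})$ over a time $1/g_i$.

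Therefore $|\dot F_i|$ and $g_i|E_i-F_i|$ are both $\tO(\eta_i\sqrt{g_i})$, except within $1/g_i$ of $t_k$ and $t_{k+1}$, where they are $\tO(\eta_ig_i\sqrt\theta)$. Thus
\begin{equation}\label{eq:fast}
 \int_{t_k}^{t_{k+1}}\!\!\big(\dot F_i^2+g_i^2(E_i-F_i)^2\big)\lesssim\theta g_i\eta_i^2\le\frac{\theta\sqrt P\eta^2}{\varrho(s)} .
\end{equation}
The same bound holds for the sum of $\Delta g_i^2(E_i-F_i)^2$ over the sampling instants. The reason is that the $t_k$ lie midway between samples, so each end zone contains at most $2/(g_i\Delta)$ of them. The integral of $|\dot Z^{\rm c}|^2$ is $\tO(\eta^2/\varrho(s)^2)$. It also obeys the final bound in~\eqref{eq:fast}, because $\theta\sqrt P\ge1/d$.

Since $|z|,|Z|\lesssim\eta\le d$, the mean value theorem bounds the difference of the noiseless outputs by
\[
 \tO\Big(\sqrt P\,|b(S(t))|+\sum\nolimits_ig_i|E_i-F_i|\Big).
\]
Now sum~\eqref{eq:fast} over $k$. By~\eqref{eq:occ}, $\Exp\sum_k\theta/\varrho(S(t_k))\lesssim1$, where the term $k=0$ is at most $\theta/d$. Also $P\eta^2d^3=\sqrt P\eta^2=K^{-2c_2}$. Hence both $\int|\dot Z|^2$ and the energy of the difference are at most $1/K$ with probability $1-o(1)$.

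Finally, stop $Z$ when $\int|\dot Z|^2$ reaches $1/K$. An adapted shift of a Wiener process causes a divergence of at most $\frac12\Exp\int\|\dot Z\|_{\Sigma^{-1}}^2$; see~\cite{Lehec}. So the laws of $\Xi+Z$ and $\Xi$ are at distance $o(1)$, as required.

For every $\alpha$, Lemma~\ref{lem:reduce} and~\eqref{eq:N} now give
\begin{equation}
 \limsup_{P\to\infty}\frac{\C(P)}{\log P}\le(1+2\varepsilon)(1+4\varepsilon)\big(\Lambda(\alpha)+c\varepsilon\big),
\end{equation}
with $c$ absolute. Letting $\varepsilon\to0$ proves the upper bound.

\section{Lower bound on capacity}\label{Sec:lower}

We may assume $\alpha>0$. Fix $\beta\in(0,1)$. The constants of this section do not depend on $P$, $M$ or the message.

\subsection{Signals with Prescribed Extreme Values}

Let $T_s=1+\beta$. Let $g$ be a real, even pulse whose spectrum is smooth and supported in $[-1/2,1/2]$, with $g(0)=1$ and $g(kT_s)=0$ for integers $k\ne0$. Consider the offset-quadrature signals
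\begin{equation}
 x(s)=\sum_ij^iA_i\,g(s-iT_s/2),\qquad A_i\in\mathbb R .
\end{equation}
Let $A_i^\circ=2$ for even $i$ and $A_i^\circ=1$ for odd $i$. By Poisson summation these symbols give
\[
 x^\circ(s)=2\cos(\pi s/T_s)+j\sin(\pi s/T_s).
\]
The envelope $|x^\circ|$ has a nondegenerate extremum $A_i^\circ$ at $iT_s/2$. Put $\varsigma_i=(-1)^i$.

\begin{lemma}\label{lem:signals}
There are $a,y_0>0$ such that, for every $N$ and every $V\in\mathbb R^N$ with $\|V-A^\circ\|_\infty\le a$, there is an input $x$ of energy at most $CN$ with the following properties.

On $[0,(N+1)T_s/2]$ we have $1/2\le|x|\le3$. The derivatives of $x$ up to order four are bounded and are Lipschitz in $V$ for the norm $\|\cdot\|_\infty$. There are points $s_i$ within $T_s/16$ of $iT_s/2$ such that $|x(s_i)|=V_i$ and
\begin{equation}\label{eq:fold}
 \varsigma_i\big(|x(s_i+y)|-V_i\big)\le-cy^2,\qquad|y|\le y_0<T_s/8 .
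\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A_1,\ldots,A_N$ be within $a_0$ of $A^\circ$. Use $A_i^\circ$ for $i_0$ further symbols on each side, and zero beyond. The sums $\sum_i|g^{(k)}(s-iT_s/2)|$ converge uniformly and are bounded. For small $a_0$ and large $i_0$, the signal $x$ and its first four derivatives are therefore close to those of $x^\circ$ on the stated interval, uniformly in $N$. This gives critical points $s_i$ that satisfy~\eqref{eq:fold} with $|x(s_i)|$ in place of $V_i$.

A variation $\delta x$ changes $|x(s_i)|$ by $\re(\delta x(s_i)x(s_i)^\star)/|x(s_i)|$. At $x^\circ$ this equals $\delta A_i$, because symbols at odd distance from $i$ contribute in quadrature, and the other symbols at even distance do not contribute. So for small $a_0$ and large $i_0$, the map $\Gamma:A\mapsto(|x(s_i)|)_i$ has a derivative within $1/2$ of the identity in the maximum norm, and $\|\Gamma(A^\circ)-A^\circ\|_\infty\le a_0/4$. For $a=a_0/4$, the map $A\mapsto A+V-\Gamma(A)$ is a contraction of the ball of radius $a_0$. Its fixed point is Lipschitz in $V$.
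\end{IEEEproof}

\subsection{Measuring One Extreme Value}

We take $N\le2M$ and transmit $\sqrt{P_0}\,x$, where $P_0=c\min\{P,L^{5-\beta}\}$ and $c$ is small enough for~\eqref{eq:power}. For the waveform channel $P_0=cP$.

Divide time into windows of length $\theta$. For the waveform channel let $\theta=\theta_*P_0^{-1/3}$, where $\theta_*$ is a small constant. For the sampled model, round this value down to a multiple of $\Delta$, but use at least one sample. Set
\begin{equation}
 \sigma=(P_0\theta)^{-1/2},\quad d=\sqrt\sigma,\quad\delta=\sigma\sqrt{\theta/d}\,\log P .
\end{equation}
Direct substitution shows that $d^2\le C\theta$ and $\theta/d\le P^{-c}$. Unless each window is a single sample, we also have $\theta\le\theta_*^{3/2}\sigma$. Since $\delta=P_0^{-3/8}\theta^{1/8}\log P$,
\begin{equation}\label{eq:delta}
 \liminf_{P\to\infty}\frac{2\log(1/\delta)}{\log P}\ge(1-\beta)\Lambda(\alpha).
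\end{equation}

The receiver averages its input over each window, normalizes, and keeps only the magnitude
\begin{equation}
 R_n=\big|\langle x(S)e^{j\Theta}\rangle_n+\sigma N_n\big| .
\end{equation}
Here $\langle\cdot\rangle_n$ is the average over window $n$. The $N_n$ are iid standard complex Gaussian and independent of $(S,\Theta)$. By circular symmetry, we may measure their phases relative to the signal term.

Let $\theta_1<\theta_0$ be constants. Let $H_i$ be the first time at which $S$ reaches $s_i$, and let $t_i$ be the multiple of $\theta_1$ in $[H_i+\theta_1,H_i+2\theta_1)$. Summing over the windows contained in $[t_i,t_i+\theta_0]$, define
\begin{equation}\label{eq:G}
 G_i=\varsigma_i\sigma\log\frac{\sum_ne^{2\varsigma_iR_n/\sigma}}{\sum_ne^{\varsigma_iR_n/\sigma}} .
\end{equation}
The receiver does not know $t_i$. It will try all possible values.

\begin{lemma}\label{lem:estimate}
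For every $\varepsilon>0$ there are $\theta_0,\theta_1$ such that the following holds for large $P$. There are functions $\gamma_i(V)$, bounded by $C$ and $C$-Lipschitz for $\|\cdot\|_\infty$, such that, given the past at time $H_i$, with probability at least $1-\varepsilon$ we have $|S-s_i|\le y_0$ on $[H_i,t_i+\theta_0]$ and
\begin{equation}\label{eq:est}
 |G_i-V_i-\sigma\gamma_i(V)|\le\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We drop the index $i$. After time $H$, the process $S-s$ is a Wiener process with drift that starts at zero. Choose $\theta_0$ so that it stays in $[-y_0,y_0]$ for a time $3\theta_0$ with probability at least $1-\varepsilon/3$.

\emph{Local expansion.} Since $s$ is an extremum of $|x|$,
\[
 \log\frac{x(s+y)}{x(s)}=j\mu y+\Big(j\mu'-\frac{\varsigma\kappa}{V}\Big)y^2+O(|y|^3),
\]
with real $\mu,\mu'$ and $c\le\kappa\le C$. Let $y_n$ be the value of $S-s$ at the first instant of window $n$ (its first sample, in the sampled model). Let $\tau_n,\Theta_n$ be the increments of $\tau,\Theta$ from that instant; they vanish for single-sample windows. Write $\var_n(f)=\langle f^2\rangle_n-\langle f\rangle_n^2$, and define
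\[
 U_n=\varsigma\re N_n-\frac{\kappa\var_n(\tau_n)+\frac12\varsigma V\var_n(\mu\tau_n+\Theta_n)}{\sigma}.
\]
The pairs $(\langle\tau_n\rangle_n,U_n)$ are iid, and each is independent of $y_n$. If $\theta_*$ is small, Jensen's inequality gives uniform bounds on $\Exp e^{5|U_n|}$ and on the same moment of each term of $U_n$. With probability $1-o(1)$, all $|U_n|$ and $|N_n|$ are at most $\log P$, and $S$ and $\Theta$ vary by at most $d\log P$ within each window.

For small complex $w$ we have
\[
 \log|\langle e^w\rangle|=\re\big(\langle w\rangle+\tfrac12\var(w)\big)+O(\sup|w|^3).
\]
On the above event, every window with $|y_n|\le d\log^2P$ therefore satisfies
\begin{equation}\label{eq:local}
 \frac{\varsigma(R_n-V)}\sigma=-\frac{\kappa(y_n+\langle\tau_n\rangle_n)^2}{\sigma}+U_n+O(d\log^6P).
\end{equation}
The error term includes the drift within a window, which is at most $d^2$.

For the other windows, use~\eqref{eq:fold} and $|\langle xe^{j\Theta}\rangle_n|=\langle|x|\rangle_n+O(d^2\log^2P)$. They show that the left-hand side of~\eqref{eq:local} is at most $-c\log^4P$. The same is true of the sum of the first two terms on the right.

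For $\lambda=1,2$ let
\[
 f_{\lambda,n}=\exp\big(-\lambda\kappa(y_n+\langle\tau_n\rangle_n)^2/\sigma+\lambda U_n\big)
\]
and $\Phi_\lambda=\theta\sum_nf_{\lambda,n}$. We have shown that
\begin{equation}\label{eq:ideal}
 \theta\sum_ne^{\lambda\varsigma(R_n-V)/\sigma}=\Phi_\lambda\big(1+O(d\log^6P)\big)+O(P^{-10}).
\end{equation}
Moreover, $\int\Exp[f_{\lambda,n}|y_n=y]\diff y=d\,m_\lambda$, where
\[
 m_\lambda=\sqrt{\pi/(\lambda\kappa)}\;\Exp e^{\lambda U_n}.
\]
Set $\gamma=\varsigma\log(m_2/m_1)$. By the moment bounds, $\gamma$ is bounded and Lipschitz in $(V,\kappa,\mu)$, and hence in the vector of extreme values.

\emph{A second-moment bound.} Let $f_n$ be a fixed function $f$ of $y_n$ and of the increments and noise of window $n$. Let $\bar f(y)$ be its mean given $y_n=y$, and suppose that $\int\bar f=0$. Then
\begin{align}
 \Exp\Big(\theta\sum_nf_n\Big)^2&\le C\theta\int\Exp f^2\diff y\nonumber\\
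 &\quad+C\log P\int\Exp|f|\diff y\int|y\bar f|\diff y .\label{eq:second}
\end{align}
To see this, note that each $y_n$ has a bounded density, because $t_i\ge H_i+\theta_1$. The Cauchy--Schwarz inequality bounds the products with $|n-n'|\le1$ by the first term. For $n'\ge n+2$, condition on the past through window $n$. The density of $y_{n'}$ then has derivative at most $C/((n'-n-1)\theta)$. Since $\int\bar f=0$, the conditional mean of $f_{n'}$ is at most this quantity times $\int|y\bar f|$. Summation gives the second term.

First take $f=f_2/m_2-f_1/m_1$. The three integrals in~\eqref{eq:second} are $O(d)$, $O(d)$ and $O(d^2)$. Using $d^2\le C\theta$, we get
\begin{equation}\label{eq:numerator}
 \Exp(\Phi_2/m_2-\Phi_1/m_1)^2\le C\theta d\log P .
\end{equation}

Next take $f=f_1/(d\,m_1)-\varphi(y)$, where $\varphi$ is the centered Gaussian density with standard deviation $\log^{-2}P$. The right-hand side of~\eqref{eq:second} is $O(\theta/d+1/\log P)=o(1)$. The sum $\theta\sum_n\varphi(y_n)$ differs from the corresponding time integral by $o(1)$ in probability. That integral covers $[H+2\theta_1,H+\theta_0]$, and over this interval it converges to the local time of $S$ at $s$. The local time is positive with a probability that tends to one as $\theta_1\to0$. So we can choose $\theta_1$ such that $\Phi_1/m_1\ge cd$ with probability at least $1-\varepsilon/3$ for large $P$.

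Combine this with~\eqref{eq:ideal}, \eqref{eq:numerator} and Chebyshev's inequality. With probability at least $1-\varepsilon$,
\[
 G=V+\sigma\gamma+O\big(\sigma\sqrt{\theta/d}\,\log^{3/4}P+\sigma d\log^6P\big).
\]
Since $d\le C\sqrt d\sqrt{\theta/d}$, the error is at most $\delta$ for large $P$.
\end{IEEEproof}

\subsection{Decoding}

Let $N=\lfloor2(1-\varepsilon)M/T_s\rfloor$. Restrict each $V_i$ to a grid of spacing $\delta$ with $Q=\lfloor a/\delta\rfloor$ points within $a$ of $A_i^\circ$.

Whether the event of Lemma~\ref{lem:estimate} occurs is determined by time $H_{i+1}$, since $S$ must leave $[s_i-y_0,s_i+y_0]$ before reaching $s_{i+1}$. By Azuma's inequality, \eqref{eq:est} fails for at most $2\varepsilon N$ indices with probability tending to one as $M\to\infty$. By the law of large numbers, $t_N+\theta_0\le M$ with probability tending to one.

The decoder lists every grid vector $V$ that satisfies~\eqref{eq:est} outside some set of at most $2\varepsilon N$ indices, for some nondecreasing sequence $(t_i)$ of multiples of $\theta_1$ in $[0,M-\theta_0]$. There are at most $e^{CM}$ choices of the sequence and the set, and at most $Q^{2\varepsilon N}$ choices of $V$ on the set. Two candidates $V,V'$ that share these choices satisfy
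\[
 \|V-V'\|_\infty\le2\delta+C\sigma\|V-V'\|_\infty .
\]
For large $P$ they are thus within $3\delta$ of each other, which leaves at most $7^N$ candidates. The list therefore has size at most $e^{CM}Q^{2\varepsilon N}$, and it contains the transmitted vector with probability tending to one.

Draw $\lfloor Q^{(1-2\varepsilon)N}e^{-(C+1)M}\rfloor$ codewords independently and uniformly from the grid. The probability that a wrong codeword is on the list is at most $e^{-M}$. Hence
\begin{equation}
 \C(P)\ge\frac{2(1-\varepsilon)(1-2\varepsilon)}{1+\beta}\log Q-C .
\end{equation}
Now use~\eqref{eq:delta}, and let $\varepsilon$ and $\beta$ tend to zero. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{Sec:discussion}

The three parts of~\eqref{eq:main} have simple interpretations. For $\alpha\le1/5$, the sample nearest to an extremum misses it by about $1/L$. The height is then known to within $1/L^2$, and the additive noise is irrelevant. For $1/5<\alpha\le1/3$, many samples fall so close to the extremum that additive noise dominates, and the receiver averages them. For $\alpha>1/3$, the receiver sees about $P^{1/6}$ passages through each extremum, each of which gives accuracy $P^{-1/3}$. Together they give $P^{-5/12}$.

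Without oversampling the pre-log is zero, however weak the clock noise is. With a perfect clock, amplitude modulation alone gives $1/2$~\cite{Lapidoth,BKupper}. At the other extreme, the pre-log of the waveform channel is attained by an integrate-and-dump receiver with on the order of $P^{1/3}$ outputs per Nyquist interval, and it uses only their magnitudes. No finer resolution and no use of the phase can improve on it.

The value $5/6$ exceeds the value $3/4$ of~\cite{GK,BR}. This does not mean that clock noise helps: those papers use rectangular pulses, whereas our inputs are bandlimited.

Theorem~\ref{thm:main} has three limitations. First, it excludes singular $\Sigma$, and so does not cover a perfect clock or a clock locked to the carrier. Second, for $\alpha<1/3$ it concerns instantaneous samples, and we have not determined the pre-log of an integrate-and-dump receiver in that range. Third, the repeated passages through an extremum are a feature of the Wiener model at time scales below $\Sigma_{11}$. For an accurate clock these scales are resolved only at very high SNR, and we make no claim about moderate SNR.

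\section{Conclusions}\label{Sec:conclusion}

We have determined the capacity pre-log of bandlimited channels with Wiener phase noise and Wiener clock noise of nonsingular covariance. It is $5/6$ for the waveform channel, and $\min\{4\alpha,(3+\alpha)/4,5/6\}$ for $\SNR^\alpha$ instantaneous samples per Nyquist interval. In both cases it suffices to place the information in the extreme values of the envelope.

\appendix
\section*{Proof of Lemma~\ref{lem:count}}

We first fix the relative positions of the zeros and critical points, at a cost of $1/\eta$ per real dimension. We then fix the intensity where it is flat, at a cost of $1/d$ per real dimension. We use three published facts.
\begin{itemize}
\item \emph{Sign patterns}~\cite{BPR}. Consider a real algebraic set of dimension $k'$ in $\mathbb R^k$, defined by polynomials of degree at most $D$. On it, $n$ polynomials of degree at most $D$ have at most $\sum_{i\le k'}\binom ni4^iD(2D-1)^{k-1}$ sign patterns.
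\item \emph{Liouville's inequality}~\cite{BG}. A nonzero algebraic number of degree $D$ and logarithmic height $h$ has modulus at least $e^{-Dh}$.
\item \emph{Videnskii's inequality}~\cite{BE}. If $f$ is a trigonometric polynomial of degree $m$ and period $T$, and $U$ is an interval with $|U|\le T/4$, then $\max_U|f'|\le Cm^2|U|^{-1}\max_U|f|$.
\end{itemize}

\subsection*{Step 1: Positions of the Zeros}

For $x\in{\cal T}_0$ let $J(s)=x(s)x(s^\star)^\star$, which equals $|x|^2$ on the real line. Work in $\mathbb C$ modulo $T$. Let $p_0=0$, let $p_1,\ldots,p_m$ be the zeros of $x$, and let $p_{m+1},\ldots,p_{3m}$ be the zeros of $J'$. Then
\begin{equation}\label{eq:product}
 x(s)=x(0)\prod_{k=1}^m\frac{\sin(\nu(s-p_k)/2)}{\sin(-\nu p_k/2)},
\end{equation}
and $J'$ has the same form with its own $2m$ zeros. Set ${\cal Z}=\{\re p_k\}$ and $\rho(s)=\dist(s,{\cal Z})$. Let $r(s)\ge\rho(s)$ be the distance from $s$ to the nearest zero of $x$.

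Consider the numbers $\im p_k$ and $\re(p_k-p_l)$, the latter taken in $(-T/2,T/2]$. Each is either zero or has modulus in $[\exp(-K^c),K^c]$. Indeed, $\zeta_k=e^{j\nu p_k}$ is a nonzero root of a polynomial of degree at most $2m$ with Gaussian integer coefficients of size $P^{O(1)}$. This gives the upper bound, and in particular $r\lesssim1$. Liouville's inequality, applied to $|\zeta_k|^2-1$ and $\im(\zeta_k\zeta_l^\star)$, gives the lower bound.

Quantize these numbers with the thresholds $0$, $T/2$ and $\pm(1+\eta)^i$, where the last family covers the stated range. Each threshold forms a cell of its own. There are $\tO(1/\eta)$ thresholds. The \emph{type} of $x$ is the list of all the cells, together with $x(0)$ and $x'(0)$.

To count the types, let $q(\zeta)=\prod_{k=1}^m(\zeta-\zeta_k)(1-\zeta_k^\star\zeta)$. Since $J$ is proportional to $\zeta^{-m}q(\zeta)$ with $\zeta=e^{j\nu s}$,
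\[
 \zeta q'(\zeta)-mq(\zeta)=m\prod_{k=1}^m(-\zeta_k^\star)\prod_{k=m+1}^{3m}(\zeta-\zeta_k).
\]
Equate coefficients, and add a complex variable $\xi$ with $\xi\zeta_1\cdots\zeta_m=1$. This defines an algebraic set in $\mathbb R^{6m+2}$ by polynomials of degree at most $3m$. Its dimension is $2m$, because $\zeta_1,\ldots,\zeta_m$ leave finitely many choices for the other variables.

The cells are determined by the signs of $|\zeta_k|^2-e^{-2\nu u}$ and of the real and imaginary parts of $\zeta_k\zeta_l^\star e^{-j\nu u}$, as $u$ ranges over the thresholds. These are $\tO(1/\eta)$ quadratic polynomials. The pair $(x(0),x'(0))$ takes $P^{O(1)}\le K^m$ values. So there are at most $(K^c/\eta)^{2m}$ types.

Let $x$ and $\tx$ have the same type. Corresponding quantized numbers satisfy $|\tilde u-u|\le\eta|u|$. Let $h_0$ be the piecewise linear map of the circle that sends each $\re p_k$ to $\re\tilde p_k$. Then $h_0(s)-s$ is $\eta$-Lipschitz and vanishes at $0$. For every real $s$, with the representative of $p_k$ nearest to $s$,
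\[
 \big|(h_0(s)-\tilde p_k)-(s-p_k)\big|\le\eta|s-p_k| .
\]
For $|\re u|\le3T/4$ and $|u|\lesssim1$, the function $\nu\cot(\nu u/2)$ is $\tO(1/|u|)$, and its derivative is $\tO(1/|u|^2)$. The product formulas therefore give
\begin{align}
 \tx(h_0(s))&=x(s)(1+\tO(\eta)),\label{eq:A1}\\
 \tilde J'(h_0(s))&=J'(s)(1+\tO(\eta)),\label{eq:A2}\\
 (\tx'/\tx)(h_0(s))&=(x'/x)(s)+\tO(\eta/r(s)).\label{eq:A3}
\end{align}
For every element of ${\cal T}_0$ they also give
\begin{equation}\label{eq:A4}
 \Big|\frac{x'}x\Big|\lesssim\frac1r,\qquad\Big|\Big(\frac{x'}x\Big)'\Big|\lesssim\frac1{r^2},\qquad\Big|\frac{J''}{J'}\Big|\lesssim\frac1\rho .
\end{equation}

\subsection*{Step 2: Values of the Intensity}

In each type fix a reference element, and mark its quantities with $\circ$. For $x$ of this type, let $h_x$ be the map of Step~1 from $x^\circ$ to $x$, and set $e_x(s)=J(h_x(s))-J^\circ(s)$. By~\eqref{eq:A1} and~\eqref{eq:A2} there is $B\lesssim1$ such that
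\begin{equation}\label{eq:e}
 e_x(0)=0,\quad|e_x|\le B\eta J^\circ,\quad|e_x'|\le B\eta|(J^\circ)'| .
\end{equation}

In the product formula for $|(J^\circ)'(s)|$, replace each factor $|\sin(\nu(s-p_k^\circ)/2)|$ by its maximum with $d/T$. Call the result $\omega(s)$. Then $\omega\ge|(J^\circ)'|$, with equality where $\rho^\circ\ge d/2$. Each modified factor is unimodal on the circle, and the ratio of its maximum to its minimum is at most $1+T/d$. So the total decrease of $\log\omega$ over $[0,T]$ is at most
\begin{equation}\label{eq:decrease}
 2m\log(1+T/d).
\end{equation}

Cut $[0,T]$ into consecutive intervals $U_1,\ldots,U_n$ on each of which $\log J^\circ$ has total variation one, or at most one on $U_n$. For $1\le k<n$, the mean value theorem gives $s_k\in U_k$ with $J^\circ(s_k)=|U_k|\,|(J^\circ)'(s_k)|$. Put $s_0=0$, $s_n=T$, $U_0=\emptyset$ and $\lambda_k=|U_k|+|U_{k+1}|$. By~\eqref{eq:e},
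\begin{equation}\label{eq:start}
 |e_x(s_k)|\le B\eta\lambda_k\,\omega(s_k),\qquad0\le k<n .
\end{equation}

We claim that
\begin{equation}\label{eq:flat}
 \lambda_k\lesssim r^\circ(s),\qquad s_k\le s\le s_{k+1}.
\end{equation}
Indeed, $J^\circ\le e^2J^\circ(s)$ on an interval of length $\lambda_k/4$ that contains $s$. By repeated use of Videnskii's inequality, the $i$th derivative of $J^\circ$ at $s$ is at most $(Cm^2/\lambda_k)^ie^2J^\circ(s)$. The Taylor series then shows that $J^\circ$ has no complex zero within $c\lambda_k/m^2$ of $s$.

Now traverse $[s_k,s_{k+1}]$ from the left and place markers. The initial marker is $s_k$. After a marker $u$, place the next one at the first $s$ where $\omega(s)=K^{-1}\max_{[u,s]}\omega$. Suppose that $e_x(u)$ is known to lie in an interval of length $2B\eta\lambda_k\omega(u)$, as it is at $s_k$ by~\eqref{eq:start}. Up to and including the next marker, \eqref{eq:e} confines $e_x(s)$ to a known interval of length
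\begin{equation}\label{eq:known}
 4KB\eta\lambda_k\,\omega(s).
\end{equation}
At the next marker, divide this interval into $2K$ equal parts and record the part that contains $e_x$. This restores the assumption.

A \emph{class} consists of the elements of one type that have the same records. Each record accounts for a decrease of $\log K$ in $\log\omega$, and these decreases occur on disjoint intervals. By~\eqref{eq:decrease}, a type has at most
\[
 (2K)^{2m\log(1+T/d)/\log K}\le(K^c/d)^{2m}
\]
classes. Here we used $(1+T/d)^{\log2/\log K}\le2^{2/\varepsilon}\le K$. This proves~\eqref{eq:N}.

Let $x,\tx$ be in the same class. Then~\eqref{eq:flat} and~\eqref{eq:known} give $|e_x-e_{\tx}|\lesssim\eta r^\circ\omega$. We have $h_0=h_{\tx}\circ h_x^{-1}$, and $h_x$ changes $r$, $\rho$ and $J'$ by factors $1+\tO(\eta)$. Therefore
\begin{equation}\label{eq:match}
 |\tilde J(h_0(s))-J(s)|\lesssim\eta\,r(s)|J'(s)|\quad\text{if }\rho(s)\ge d .
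\end{equation}

\subsection*{Step 3: The Warping}

Let $\rho(s)\ge d$. By~\eqref{eq:A2} and~\eqref{eq:A4},
\[
 \tilde J'(h_0(s)+y)=J'(s)\big(1+\tO(\eta+|y|/\rho)\big)
\]
for $|y|\le K^{-c}\rho$. We have $\eta r\lesssim\eta\le K^{-c_1}\rho$. If $c_1$ is large, \eqref{eq:match} shows that $\tilde J(h)=J(s)$ has a unique solution $h(s)=h_0(s)+y$ in this range, and that $|y|\lesssim\eta r$. By the implicit function theorem, $h$ is smooth and
\[
 h'(s)=J'(s)/\tilde J'(h(s))=1+\tO(\eta r/\rho).
\]

By~\eqref{eq:A1} and~\eqref{eq:A4}, the ratio $x(s)/\tx(h(s))$ is $1+\tO(\eta)$. It has modulus one, so it equals $e^{j\psi(s)}$ with $|\psi|\lesssim\eta$. By~\eqref{eq:A3} and~\eqref{eq:A4},
\[
 j\psi'(s)=\frac{x'}x(s)-h'(s)\frac{\tx'}{\tx}(h(s))=\tO(\eta/\rho).
\]
With $v(s)=h(s)-s$, we have defined $z$ on $\{\rho\ge d\}$. There $b=0$, $|z|\lesssim\eta$ and $|z'|\lesssim\eta/\varrho$.

Set $z(0)=0$, so that $b(0)=x(0)-\tx(0)=0$. What remains of the circle is a union of intervals with lengths between $d$ and $(6m+2)d$. On each of them interpolate $z$ linearly, which gives $|z'|\lesssim\eta/d\lesssim\eta/\varrho$.

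By~\eqref{eq:A1} and Bernstein's inequality, $x-\tx$ and its first two derivatives are $\tO(\eta)$. Hence $|b''|\lesssim\eta/d$ on each of these intervals. Since $b$ vanishes at their ends, $|b'|\lesssim\eta$ and $|b|\lesssim\eta d$.

Finally, at every point where $z$ is differentiable, and with $h=s+v$,
\[
 b'=x'(s)-\big(\tx'(h)(1+v')+j\psi'\tx(h)\big)e^{j\psi}.
\]
This gives $|\tx'(h)v'+j\tx(h)\psi'|\lesssim\eta$. Replacing $h$ by $s$ changes the expression by $\tO(\eta^2/d)=\tO(\eta)$. This is the last bound in~\eqref{eq:z}, and the lemma is proved.

\end{document}
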